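# The price of re-planning with input-dependent discount factors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Input-Driven MDP, Discount factor, Planning loss, Time inconsistency, Lower bounds

## Summary

Lefebvre & Durand (2025) assign an optimal discount factor to each input of an Input-Driven Markov Decision Process (IDMDP), and argue that similar inputs receive similar factors. We ask whether their guarantees extend to an agent that re-plans at each step with the factor of its current input. They do not. Even with an exact model, the worst-case loss accumulates over every drop of the planning horizon. We determine this loss, both when the environment can be tuned to the agent's horizon and when it cannot.

## Contribution(s)

1. With an exact model, we determine the worst-case loss of re-planning within a factor 20. This holds for every finite input chain and all input-dependent horizons up to the evaluation horizon $H$ (Theorem 1).
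   **Context:** The upper bound extends the bias bound of Jiang et al. (2015) by a telescoping argument like that of Lattimore & Hutter (2014). The matching lower bound for every chain is the new part.
2. For a fixed irreducible chain and horizons at fixed offsets from $H$, the worst-case loss divided by $H$ converges to $\max_y\min\{y,\frac J2\mathrm{Ent}(y)\}$. Here $J$ is the mean absolute change of horizon per step and $\mathrm{Ent}$ is the binary entropy (Theorem 2).
   **Context:** Any one of these horizons, held constant, loses only $O(1)$.
3. In the same regime, if one environment must serve every integer $H\in[N,2N]$, the worst-case loss has order $NJ^2\ln^2(1+1/J)$ (Theorem 3).
   **Context:** Randomizing the horizon helps when $J$ is small, but the loss remains linear in the horizon.
4. We give a nine-state IDMDP with an imperfect input model and bounded input metric. Each of its optimal input-dependent discount factors loses at most 5, while re-planning with them loses at least $H/2$ (Theorem 4).
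   **Context:** The metric and the optimal factors are those of Lefebvre & Durand (2025).

## Abstract

A direct way to use input-dependent discount factors is to act, at each step, as the optimal planner for the current factor would. We study the worst-case loss of this rule over finite IDMDPs with rewards in $[0,1]$ and an exact model. If no planning horizon exceeds the evaluation horizon $H$, the loss is within constants of the expected total decrease of the horizon, capped at $H$. For a fixed irreducible input chain and fixed horizon offsets, we find the exact limit of the normalized loss as $H\to\infty$. We also find its order when the environment is chosen before $H$. Finally, we show that under an imperfect input model, re-planning with the optimal input-dependent factors can forfeit all reward.

## 1 Introduction

Lowering the discount factor protects a planner against model error at the price of a bias (Petrik & Scherrer, 2008; Jiang et al., 2015). In an IDMDP (Mao et al., 2018), the error often lies in the model of an uncontrolled input process, and it varies from one input to another. Lefebvre & Durand (2025) therefore define an optimal discount factor for each input. Under a strong convexity assumption, they bound the difference between two such factors in terms of a distance between the inputs.

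Each of these factors is scored as if it were kept forever. Inputs change, however, and an agent that adapts its horizon will abandon plans that it made under another horizon. Lefebvre & Durand motivate such adaptation without analyzing it. One might expect it to be harmless when the factors are close.

It can be very costly. In Section 5, an agent that switches between horizons 995 and 1000 earns nothing. Either horizon alone earns within 5 of the optimal value, which exceeds 500.

**Contributions** We characterize the worst-case loss of re-planning for every input chain (Theorem 1) and compute its exact long-horizon limit for irreducible chains (Theorem 2). We then show that the loss survives when the environment cannot be tuned to the horizon (Theorem 3). These three results assume an exact model. Theorem 4 shows the same failure for the optimal factors of an imperfect model.

## 2 Problem setting: Re-planning in Input-Driven MDPs

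**IDMDP** The inputs $Z_t$ form a Markov chain with kernel $P_z$ on a finite set $\mathcal Z$, started at a fixed $z_0$. A *system* $M=(\mathcal S,\mathcal A,P_s,R,s_0)$ has finite state and action sets, rewards in $[0,1]$, and a start state $s_0$. At time $t$ the agent sees $X_t=(S_t,Z_t)$, takes action $A_t$, and receives $r_t=R(Z_t,S_t,A_t)$. Then $S_{t+1}\sim P_s(\cdot|Z_t,S_t,A_t)$ and $Z_{t+1}\sim P_z(\cdot|Z_t)$ are drawn independently. We write $\mathbb E_t$ for expectation given the history up to $X_t$.

A discount factor $g\in[0,1)$ has *horizon* $1/(1-g)$. Let $V^\pi_g$ be the value of policy $\pi$, let $V^\star_g$ be the optimal value, and put $v^\star_g=(1-g)V^\star_g$. If $g\ge g'$ have horizons $h\ge h'$, a termwise comparison gives

$$0\le V^\star_g-V^\star_{g'}\le h-h'.\tag{1}$$

Policies are evaluated with a discount factor $\gamma$ of horizon $H$.

**Definition 1 (Re-planning).** *A schedule is a map $h:\mathcal Z\to[1,H]$. Put $\gamma(z)=1-1/h(z)$. The re-planning policy is $\pi(s,z)=\pi^\star_{\gamma(z)}(s,z)$, where $\pi^\star_g$ is a deterministic optimal policy for the constant factor $g$. Its loss and worst-case loss are*

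$$\mathrm{Loss}(M)=V^\star_\gamma(X_0)-V^\pi_\gamma(X_0),\qquad \mathcal L=\sup_M\mathrm{Loss}(M).$$

The supremum is over systems, with the input chain and schedule held fixed. We write $h_t=h(Z_t)$ and $\gamma_t=\gamma(Z_t)$, with $h_{-1}=H$ and $\gamma_{-1}=\gamma$. Our bounds hold for every way of breaking ties between optimal actions.

**Assumption 1 (Exact model).** *In Sections 3 and 4, the agent knows $P_z$, $P_s$ and $R$.*

Our lower bounds therefore constrain any guarantee that allows for model error.

**Remark 1 (Compounding).** *One can instead place $\gamma(z)$ inside a single Bellman equation, so that $r_t$ has weight $\gamma_0\cdots\gamma_{t-1}$ (Wei & Guo, 2011). This weight lies between $(\min_z\gamma(z))^t$ and $\gamma^t$. By (1), with an exact model, the resulting policy loses at most $H-\min_zh(z)$.*

## 3 The worst-case loss of re-planning

Let $\tau$ be an independent lifetime with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. A *stream* is a sequence $e(0),e(1),\dots$ in $[0,1]$, with normalized value $v_g(e)=(1-g)\sum_ig^ie(i)$. A stream is *finite-state* if it lists the expected rewards of a finite Markov reward chain with rewards in $[0,1]$. Every eventually constant stream is finite-state.

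Our lower bounds keep the agent waiting for an offer that it will reject once its horizon has changed.

**Lemma 1 (Waiting systems).** *Let rewards $w_t\in[0,1]$ and finite-state streams $e_t$ be functions of $Z_0,\dots,Z_t$. Suppose that, along every input history,*

$$v_{\gamma_t}(e_t)\le(1-\gamma_t)w_t+\gamma_t\,\mathbb E_t\,v_{\gamma_t}(e_{t+1}).\tag{2}$$

*Then $\mathcal L/H\ge v_\gamma(e_0)-\mathbb E\,w_\tau$.*

Let $D_t=\sum_{i=0}^t(h_{i-1}-h_i)_+$ be the total decrease of the horizon up to time $t$.

**Theorem 1 (Re-planning loss).** *Under Assumption 1, for every input chain, initial input and schedule,*

$$\tfrac1{10}\,\mathbb E\min\{H,D_\tau\}\;\le\;\mathcal L\;\le\;\min\big\{\mathbb ED_\tau,\ 2\,\mathbb E\min\{H,D_\tau\}\big\}.$$

The proofs are in Supp. Secs. 8 and 9. For a constant schedule, $\mathbb ED_\tau=H-h$. This is the bias term in Theorem 1 of Lefebvre & Durand (2025), so our theorem identifies what must replace that term under re-planning.

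As an illustration, take two i.i.d. uniform inputs with horizons $H$ and $H-\delta$. For large $H$, the loss has order $H\min\{1,\delta\}$. It is $o(H)$ only if the two discount factors differ by $o(1/H^2)$. We now compute the loss exactly at the critical scale.

**Assumption 2 (Fixed offsets).** *The chain $P_z$ is fixed and irreducible, with stationary law $\mu$. The schedule is $h(z)=H-a(z)$ for a fixed $a:\mathcal Z\to[0,a_{\max}]$. Its jitter is*

$$J=\sum_{z,z'}\mu(z)P_z(z'|z)\,|a(z)-a(z')|.$$

Asymptotic error terms may depend on $P_z$, $a$ and fixed auxiliary parameters, but never on the system. Let $\alpha(y)=-y\ln y$ and $\mathrm{Ent}(y)=\alpha(y)+\alpha(1-y)$.

**Lemma 2 (Change of horizon).** *Let $g,g'$ have horizons $h,h'\in[H-a_{\max},H]$. Every stream with $v_{g'}(e)=y$ satisfies*

$$v_g(e)\le y+\frac{\alpha(y)(h-h')_++\alpha(1-y)(h'-h)_+}{H}+O(H^{-2}),\tag{3}$$

*uniformly in $y\in[0,1]$. The same bound holds for $v^\star_g(x)$ with $y=v^\star_{g'}(x)$. For every $y\in(0,1)$, some eventually constant stream has $v_{g'}(e)=y+O(H^{-2})$ and attains (3) up to $O(H^{-2})$.*

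A unit drop of the horizon can thus cost $\alpha(y)$, and a unit rise can cost $\alpha(1-y)$. In the long run, drops and rises each make up half of the jitter.

**Theorem 2 (Exact long-horizon loss).** *Under Assumptions 1 and 2,*

$$\lim_{H\to\infty}\frac{\mathcal L}{H}=\Lambda(J):=\max_{y\in[0,1]}\min\Big\{y,\ \frac J2\,\mathrm{Ent}(y)\Big\}.$$

The proofs are in Supp. Secs. 10 and 11. The limit depends on the chain and the schedule only through $J$. It equals $(J\ln2)/2$ for $J\le1/\ln2$ and tends to 1 as $J\to\infty$. A horizon that moves by one step on average can already cost 34% of the largest possible return. Compounding the same factors costs at most $a_{\max}$ (Remark 1).

## 4 Systems that are not tuned to the horizon

The systems behind Theorem 2 balance values of order $H$ to within $O(1)$, which requires knowing $H$. One could therefore hope that the loss disappears for a typical horizon.

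To test this, we fix the system, including its start state, before the horizon is chosen. For each integer $H\in[N,2N]$, let $\mathrm{Loss}_H(M)$ be the loss with evaluation horizon $H$ and schedule $H-a(\cdot)$. Define

$$\mathcal L^{\min}_N=\sup_M\min_H\mathrm{Loss}_H(M),\qquad \mathcal L^{\rm avg}_N=\sup_M\frac1{N+1}\sum_{H=N}^{2N}\mathrm{Loss}_H(M).$$

**Theorem 3 (One system for all horizons).** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2 with $J>0$,*

$$c\,\psi(J)\le\liminf_{N\to\infty}\frac{\mathcal L_N^{\min}}N\le\limsup_{N\to\infty}\frac{\mathcal L_N^{\rm avg}}N\le C\,\psi(J),\qquad \psi(J)=J^2\ln^2\Big(1+\frac1J\Big).$$

For small jitter, randomizing the horizon improves the rate from $J$ to $J^2\ln^2(1/J)$, and no further. For every positive jitter, a single system inflicts a loss of order $N$ at all $N+1$ horizons.

The upper bound uses the convexity of $V^\star_g$ in $g$. Its curvature is small at a typical horizon, and re-planning can amplify that curvature only at a limited rate. For the lower bound, the system first elicits the agent's horizon with a scoring rule. It then raises the stakes slowly enough that misreporting the horizon never pays (see Supp. Sec. 12).

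## 5 An example with optimal input-dependent discount factors

We now let the agent plan with an approximate input kernel $\widehat P_z$, and write $\widehat\pi_g$ for its optimal policy at discount $g$. We recall two definitions from Lefebvre & Durand (2025).

An *optimal input-dependent discount factor* $\gamma^\star(z)$ minimizes

$$f_z(g)=\max_s\big[V^\star_\gamma(s,z)-V^{\widehat\pi_g}_\gamma(s,z)\big].$$

We minimize over $g\in(0,\gamma]$, since at $g=0$ some actions in our example are tied.

The *input metric* is $d^\pi_{\rm input}(z,z')=\max_sd((s,z),(s,z'))$. Here $d$ solves $d(x,x')=|R^\pi(x)-R^\pi(x')|+\gamma W_1(d)(P^\pi(x),P^\pi(x'))$ in the true IDMDP, where $W_1(d)$ is the Wasserstein distance with cost $d$.

**Theorem 4 (Optimal factors can fail together).** *For every $H\ge100$ there are an IDMDP with two i.i.d. inputs, nine states and two actions, and a kernel $\widehat P_z$, with the following properties.*

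1. *One policy is optimal for all discounts in $[\gamma,1)$, and $d^\pi_{\rm input}(0,1)\le21$ for every deterministic stationary $\pi$.*
2. *For every choice of minimizers $\gamma^\star(0),\gamma^\star(1)$, each policy $\widehat\pi_{\gamma^\star(z)}$ loses at most 5 from every state and input.*
3. *For every such choice, the policy $(s,z)\mapsto\widehat\pi_{\gamma^\star(z)}(s,z)$ earns zero from a state whose optimal value is at least $H/2$.*

*The minimizers can be chosen with horizons $H-6$ and $H$.*

**Construction** Inputs are uniform on $\{0,1\}$. Put $m=H-3$. Six states create the failure.

- States $\mathsf 0$ and $\mathsf 1$ are absorbing and pay 0 and 1.
- The early project $\mathsf E$ pays 1. It moves to $\mathsf 0$ with probability $1/m$ and otherwise stays.
- The late project $\mathsf L$ pays 0. It moves to $\mathsf 1$ with probability $1/m$ and otherwise stays.
- State $\mathsf A$ pays 0 and stays put at input 1. At input 0, the agent *exits* to $\mathsf L$ or *passes* to $\mathsf B$.
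- State $\mathsf B$ pays 0 and stays put at input 0. At input 1, the agent exits to $\mathsf E$ or passes to $\mathsf A$.

A planner with horizon $H-5$ passes at $\mathsf A$, intending to take the early project. A planner with horizon $H$ passes at $\mathsf B$, intending to take the late one. With $h(0)=H-5$ and $h(1)=H$, the agent never takes either.

Three more states force every choice of $\gamma^\star$ to behave in this way. The model has $\widehat P_z(1|0)=3/4$ and is correct at input 1. Let $k(g)=g/(1-0.95g)$.

- State $\mathsf K$ pays 1. It moves to $\mathsf 0$ with probability $1/20$ and otherwise stays.
- State $\mathsf K'$ has the reward and transitions of $\mathsf K$ at input 1, and those of $\mathsf 0$ at input 0.
- At input 1, state $\mathsf C$ pays 0 and moves to $\mathsf 0$. At input 0 it offers two actions. The *risky* action pays 0 and moves to $\mathsf K'$. The *safe* action pays $r_{\mathsf C}=k(1-\frac1{H-5})/20$ and moves to $\mathsf K$ with probability $0.7$, otherwise to $\mathsf 0$.

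The verification is in Supp. Sec. 13. The example does not contradict Theorem 2 of Lefebvre & Durand, which compares the factors and assumes that $f_z$ is strongly convex. (With deterministic policies in a finite IDMDP, $f_z$ takes finitely many values, so that assumption is an idealization.) It shows that optimal factors only $O(1/H^2)$ apart can still be unsafe to combine.

## 6 Related Work

**Shallow and state-dependent planning** The bias of a lower discount factor was bounded by Petrik & Scherrer (2008) and Jiang et al. (2015). Lefebvre & Durand (2025) combine it with an input-model term. All three keep the factor constant along a trajectory. Wei & Guo (2011) compound state-dependent factors, and Wang et al. (2026) bound the sensitivity of the resulting values to the discount function. By Remark 1, the losses found here do not arise in that setting.

**Time inconsistency** Re-planning under changing preferences is the naive behaviour described by Strotz (1955). Endless postponement by such agents is classical (O'Donoghue & Rabin, 1999), as is their exploitation through menus of contracts (Eliaz & Spiegler, 2006). Our waiting systems use both ideas. Kleinberg & Oren (2014) and Gravin et al. (2016) bound cost ratios on task graphs under fixed and random present bias. Gan et al. (2023) study equilibria under time-varying geometric discounting, where the agent anticipates its future preferences.

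The closest result is the continuity theorem of Lattimore & Hutter (2014). It bounds the loss of a re-planning agent by a sum of distances between successive discount sequences, and the upper bound of Theorem 1 follows the same principle. We know of no earlier lower bound that matches it for every input chain, and of no counterpart to Theorems 2 and 3.

## 7 Conclusion

Guarantees for a constant discount factor do not carry over to re-planning with input-dependent factors. The bias becomes the accumulated decrease of the horizon (Theorem 1). At the critical scale we obtained it exactly (Theorem 2), and it persists when the system cannot be tuned to the horizon (Theorem 3). Neither optimality of the factors nor a bounded input metric prevents it (Theorem 4). Keeping the factor of the initial input, or compounding the factors in one Bellman equation, avoids this accumulation.

**Limitations and future work** Theorems 1–3 place no bound on the number of states or on the input metric. Theorems 2 and 3 are asymptotic for a fixed chain, and the constants in Theorem 3 are far apart. The exact worst-case loss under a bounded input metric remains open.

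## References

Glenn W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

Kfir Eliaz and Ran Spiegler. Contracting with diversely naive agents. *Review of Economic Studies*, 2006.

Jiarui Gan, Annika Hennes, Rupak Majumdar, Debmalya Mandal, and Goran Radanovic. Markov decision processes with time-varying geometric discounting. In *AAAI Conference on Artificial Intelligence*, 2023.

Nick Gravin, Nicole Immorlica, Brendan Lucier, and Emmanouil Pountourakis. Procrastination with variable present bias. In *ACM Conference on Economics and Computation*, 2016.

Nan Jiang, Alex Kulesza, Satinder Singh, and Richard Lewis. The dependence of effective planning horizon on model accuracy. In *International Conference on Autonomous Agents and Multiagent Systems*, 2015.

Jon Kleinberg and Sigal Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *ACM Conference on Economics and Computation*, 2014.

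Tor Lattimore and Marcus Hutter. General time consistent discounting. *Theoretical Computer Science*, 2014.

Randy Lefebvre and Audrey Durand. Optimal discounting for offline Input-Driven MDP. In *Reinforcement Learning Conference*, 2025.

Hongzi Mao, Shaileshh Bojja Venkatakrishnan, Malte Schwarzkopf, and Mohammad Alizadeh. Variance reduction for reinforcement learning in input-driven environments. *arXiv:1807.02264*, 2018.

Ted O'Donoghue and Matthew Rabin. Doing it now or later. *American Economic Review*, 1999.

Marek Petrik and Bruno Scherrer. Biasing approximate dynamic programming with a lower discount factor. *Advances in Neural Information Processing Systems*, 2008.

Robert H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.

Yaomin Wang, Jianting Pan, Ran Tian, Xiaoyang Li, Yu Zhang, Hengle Qin, and Tianshu Yu. AdaGamma: State-dependent discounting for temporal adaptation in reinforcement learning. *arXiv:2605.06149*, 2026.

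Qingda Wei and Xianping Guo. Markov decision processes with state-dependent discount factors and unbounded rewards/costs. *Operations Research Letters*, 2011.

# Supplementary Materials

## 8 Proof of Lemma 1

A *waiting system with deadline $T$* stores the input history in its state. At each time $t<T$, the agent either waits and collects $w_t$, or exits. After an exit it collects the stream $e_t$, starting in the current step, and makes no further decision. At time $T$ it must exit. This system is finite.

Fix $\eta\in(0,1)$. Replace $e_t$ by $(1-\eta)e_t$ and $w_t$ by $(1-\eta)w_t+\eta$. Then (2) becomes strict. At discount $\gamma_t$, waiting once and then exiting is strictly better than exiting now. The re-planning agent therefore waits until $T$, and its normalized return is at most $\mathbb Ew_\tau+\eta+\gamma^T$. Exiting at time 0 yields at least $v_\gamma(e_0)-\eta$. Let $\eta\to0$ and $T\to\infty$. ∎

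## 9 Proof of Theorem 1

Put $\delta_t=(h_{t-1}-h_t)_+$.

**Upper bound** Let $U_t=V^\star_{\gamma_{t-1}}(X_t)\in[0,H]$. The action at time $t$ is optimal for $\gamma_t\le\gamma$, so (1) gives

$$U_t\le\delta_t+V^\star_{\gamma_t}(X_t)=\delta_t+r_t+\gamma_t\mathbb E_tU_{t+1}\le\delta_t+r_t+\gamma\,\mathbb E_tU_{t+1}.$$

Iterating up to any stopping time $\sigma$, and using $r_t\ge0$, we get

$$\mathrm{Loss}(M)\le\mathbb E\sum_{t<\sigma}\gamma^t\delta_t+H\,\mathbb E\gamma^\sigma.$$

For $\sigma=\infty$ the right side is $\mathbb ED_\tau$. Now let $\sigma$ be the first time that $D_t\ge H$. With $D_{-1}=0$, the two terms equal $\mathbb ED_{\min\{\tau,\sigma-1\}}$ and $H\,\mathbb P(D_\tau\ge H)$. Each is at most $\mathbb E\min\{H,D_\tau\}$.

**Lower bound** Start from $y_{-1}=1/2$. If $\delta_t=0$, let $e_t$ be the constant stream $y_{t-1}$. Otherwise let

$$e_t(i)=y_{t-1}\Big(1+\frac1{1+\gamma_{t-1}}-\gamma_{t-1}^{\,i}\Big).$$

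This stream lies in $[0,2y_{t-1}]$ and is produced by a two-state reward chain. In both cases put $w_t=y_t=v_{\gamma_t}(e_t)$.

At horizon $h$, the stream $(\gamma_{t-1}^i)_i$ has normalized value $h_{t-1}/(h+h_{t-1}-1)$. At $h=h_{t-1}$ this equals $1/(1+\gamma_{t-1})$. Hence $v_{\gamma_{t-1}}(e_t)=y_{t-1}$ for every $t$, and (2) holds with equality.

At $h=h_{t-1}-\delta_t$, the same expression is larger by

$$\frac{h_{t-1}\delta_t}{(2h_{t-1}-1)(2h_{t-1}-1-\delta_t)}\ge\frac{\delta_t}{4H}.$$

So $y_t\le y_{t-1}(1-\delta_t/4H)$, which gives $y_t\le\frac12\exp(-D_t/4H)$. In particular, all rewards lie in $[0,1]$. Since $v_\gamma(e_0)=1/2$, Lemma 1 yields

$$\mathcal L\ge\frac H2\,\mathbb E\big[1-\exp(-D_\tau/4H)\big]\ge\frac{1-\exp(-1/4)}2\,\mathbb E\min\{H,D_\tau\}.$$

The constant exceeds $1/10$. ∎

## 10 Proof of Lemma 2

Put $\lambda=-\ln g$, $\lambda'=-\ln g'$ and $\theta=\lambda/\lambda'$. Then $\theta=1-(h-h')/H+O(H^{-2})$, and

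$$v_g(e)=\int_0^\infty\lambda\exp(-\lambda u)\,e(\lfloor u\rfloor)\,du.$$

The ratio of the exponential densities with rates $\lambda$ and $\lambda'$ is monotone in $u$. We apply the Neyman–Pearson lemma to $[0,1]$-valued functions of $u$ whose integral under rate $\lambda'$ is $y$. If $h\ge h'$, the integral under rate $\lambda$ is maximized by an indicator $\mathbf 1\{u\ge u_0\}$. Otherwise it is maximized by an indicator $\mathbf 1\{u<u_0\}$. Therefore

$$v_g(e)\le y^\theta\quad(h\ge h'),\qquad v_g(e)\le1-(1-y)^\theta\quad(h<h').$$

Both bounds increase with $y$. Applying them to the expected rewards of $\pi^\star_g$ shows that they also hold for optimal values.

The function $y^\theta\ln^2y$ is bounded on $y\in(0,1]$, $\theta\ge1/2$. Taylor's theorem thus gives $y^\theta=y+(1-\theta)\alpha(y)+O(H^{-2})$ uniformly in $y$, which proves (3).

To attain the bound, replace the extremal indicator by its average on each interval $[i,i+1)$. Only one interval is affected. Either density varies by $O(H^{-2})$ on it, so both values change by $O(H^{-2})$. ∎

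## 11 Proof of Theorem 2

Define

$$j_-(z)=\sum_{z'}P_z(z'|z)(h(z)-h(z'))_+,\qquad j_+(z)=\sum_{z'}P_z(z'|z)(h(z')-h(z))_+.$$

These functions do not depend on $H$. By stationarity, both have mean $J/2$ under $\mu$. By irreducibility, for every $j:\mathcal Z\to\mathbb R$ the Poisson equation $q-P_zq=j-\mu(j)$ has a solution $q$.

**Lower bound** Fix $y\in(0,1)$ and $w\in[0,1]$ with $w>y-\frac J2\mathrm{Ent}(y)$. Let $q$ solve the Poisson equation for $j=\alpha(y)j_-+\alpha(1-y)j_+$, whose mean is $\frac J2\mathrm{Ent}(y)$.

Put $y_t=y+q(Z_t)/H$, which lies in $(0,1)$ for large $H$. Let $w_t=w$, and let $e_0$ be the constant stream $y_0$. For $t\ge1$, let $e_t$ be the extremal stream of Lemma 2 at level $y_t$, with $g=\gamma_{t-1}$ and $g'=\gamma_t$. The right side of (2) minus its left side is

$$\frac{w-y+(P_zq-q+j)(Z_t)}H+O(H^{-2})=\frac{w-y+\frac J2\mathrm{Ent}(y)}H+O(H^{-2}).$$

This is positive for large $H$, so Lemma 1 gives $\liminf\mathcal L/H\ge y-w$. The supremum of $y-w$ over admissible pairs is $\Lambda(J)$.

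**Upper bound** Fix any system. Write $\langle\xi_t\rangle=(1-\gamma)\sum_t\gamma^t\mathbb E\xi_t$. Summation by parts shows that $\langle\xi_{t+1}-\xi_t\rangle=O(1/H)$ for every bounded process $\xi$.

Let $y_t=v^\star_{\gamma_t}(X_t)$ and $c_t=H\big(v^\star_{\gamma_t}(X_{t+1})-y_{t+1}\big)$. Lemma 2, applied in both directions, gives $|c_t|=O(1)$ and

$$c_t\le\alpha(y_{t+1})(h_t-h_{t+1})_++\alpha(1-y_{t+1})(h_{t+1}-h_t)_++O(1/H).\tag{4}$$

The Bellman equation at discount $\gamma_t$ reads $y_t=(1-\gamma_t)r_t+\gamma_t\mathbb E_t[y_{t+1}+c_t/H]$. Hence

$$\mathbb E_ty_{t+1}-y_t=\frac{y_t-r_t-\mathbb E_tc_t}H+O(H^{-2}).\tag{5}$$

*Step 1: averaging over the inputs.* By (5),

$$\langle(y_{t+1}-y_t)^2\rangle=\langle y_{t+1}^2-y_t^2\rangle-2\langle y_t(y_{t+1}-y_t)\rangle=O(1/H).$$

For every continuous $F$ on $[0,1]$, uniform continuity then gives

$$\langle|F(y_{t+1})-F(y_t)|\rangle=o(1).\tag{6}$$

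Let $q$ solve the Poisson equation for a function $j$. Then

$$\begin{aligned}\langle F(y_t)(j(Z_t)-\mu(j))\rangle&=\langle F(y_t)(q(Z_t)-q(Z_{t+1}))\rangle\\&=\langle F(y_t)q(Z_t)-F(y_{t+1})q(Z_{t+1})\rangle+o(1)=o(1).\end{aligned}\tag{7}$$

Let $f\ge0$ be continuous. Multiply (4) by $f(y_t)$, replace $y_{t+1}$ by $y_t$ using (6), and apply (7) to $j_-$ and $j_+$. This gives

$$\langle f(y_t)c_t\rangle\le\big\langle f(y_t)\tfrac J2\mathrm{Ent}(y_t)\big\rangle+o(1).\tag{8}$$

*Step 2: a convex potential.* Write $\Lambda=\Lambda(J)$ and fix $\eta>0$. Take $f(y)=\min\{1,(y-\Lambda)_+/\eta\}$ and $G(y)=\int_0^yf$. Then $G$ is convex, and

$$y-\Lambda-\eta\le G(y)\le f(y)(y-\Lambda).$$

If $f(y)>0$ then $y>\Lambda$, so $\frac J2\mathrm{Ent}(y)\le\Lambda$ by the definition of $\Lambda$. Thus (8) gives $\langle f(y_t)c_t\rangle\le\Lambda\langle f(y_t)\rangle+o(1)$.

By convexity and (5),

$$\gamma\,\mathbb E_tG(y_{t+1})-G(y_t)\ge\frac{f(y_t)(y_t-r_t-\mathbb E_tc_t)-G(y_t)}H-O(H^{-2}).$$

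Multiply by $\gamma^t$, take expectations and sum over $t$. We obtain

$$-G(y_0)\ge\langle f(y_t)(y_t-\Lambda)-G(y_t)\rangle-\langle f(y_t)r_t\rangle-o(1)\ge-\langle r_t\rangle-o(1).$$

So the agent's normalized return satisfies $\langle r_t\rangle\ge y_0-\Lambda-\eta-o(1)$. Also $v^\star_\gamma(X_0)\le y_0+O(1/H)$ by Lemma 2. All error terms are uniform over systems, so $\limsup\mathcal L/H\le\Lambda+\eta$. Let $\eta\to0$. ∎

## 12 Proof of Theorem 3

Put $\ell=\ln(1+1/J)$, so that $\psi(J)=(J\ell)^2$. Throughout, $N$ is large and all estimates are uniform in $H\in[N,2N]$. We use the ergodic theorem in the form

$$\frac1t\sum_{i=1}^t|a(Z_i)-a(Z_{i-1})|\to J\quad\text{in probability}.\tag{9}$$

### 12.1 Upper bound

If $J\ell>1/40$, the trivial bound $\mathrm{Loss}_H\le2N$ suffices. Assume $J\ell\le1/40$, which implies $\ell\ge1$. Put $\rho=10J\ell/N\le1/(4N)$ and $I=[\gamma-\rho,\gamma+\rho]$.

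If $Y$ is nonnegative and concave on $I$, and $g,g'$ lie within $\rho/2$ of $\gamma$, then

$$Y(g')\le\big(1+2|g'-g|/\rho\big)\,Y(g).\tag{10}$$

To see this, write $g$ as a convex combination of $g'$ and the endpoint of $I$ on the other side of $g$. That endpoint is at least $\rho/2$ away from $g$.

*Step 1: curvature along the trajectory.* Define

$$F_t(g)=\sum_{i<t}g^ir_i+g^tV^\star_g(X_t).$$

This is a maximum of power series with nonnegative coefficients, so it is convex in $g$. The Bellman equation gives $\mathbb E_tF_{t+1}(g)\le F_t(g)$, with equality at $g=\gamma_t$.

Let $C_t$ be the affine function that agrees with $F_t$ at the endpoints of $I$. Put $Y_t=C_t-F_t$ and $d_t=C_t-\mathbb E_tC_{t+1}$. Both are nonnegative and concave on $I$. Whenever $\gamma_t\in I$,

$$\mathbb E_tY_{t+1}(\gamma_t)=Y_t(\gamma_t)-d_t(\gamma_t).\tag{11}$$

*Step 2: stopping.* Let $\Gamma_t=\sum_{i=0}^t|\gamma_i-\gamma_{i-1}|$ and $T=\lceil4N\ell\rceil$. Let $\sigma$ be the minimum of $T$ and the first time that $\Gamma_t>0.45\rho$. We have

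$$|\gamma_i-\gamma_{i-1}|\le\frac{|h_i-h_{i-1}|}{(N-a_{\max})^2}=o(\rho).$$

Hence $\Gamma_\sigma\le\rho/2$. By (9), $\sigma=T$ with probability $1-o(1)$. Therefore

$$\mathbb E\gamma^\sigma\le\exp(-2\ell)+o(1)\le J^2+o(1)\le\psi(J)+o(1).$$

Let $p_t=\prod_{i=1}^t(1+2|\gamma_i-\gamma_{i-1}|/\rho)^{-1}$. For $t\le\sigma$ we have $p_t\ge\exp(-1)>1/3$. By (10) and (11), for $t<\sigma$,

$$\mathbb E_t\big[p_{t+1}Y_{t+1}(\gamma_{t+1})\big]\le p_t\big(Y_t(\gamma_t)-d_t(\gamma_t)\big).$$

Summing up to $\sigma$ gives

$$\mathbb E\Big[Y_\sigma(\gamma_\sigma)+\sum_{t<\sigma}d_t(\gamma_t)\Big]\le3Y_0(\gamma_0).$$

By (10), moving an argument between $\gamma_t$ and $\gamma$ costs at most a factor 2. It follows that

$$F_0(\gamma)-\mathbb EF_\sigma(\gamma)\le\mathbb E\Big[Y_\sigma(\gamma)+\sum_{t<\sigma}d_t(\gamma)\Big]\le12\,Y_0(\gamma).$$

The agent's return is at least $\mathbb EF_\sigma(\gamma)-H\mathbb E\gamma^\sigma$, so

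$$\mathrm{Loss}_H(M)\le12\,Y_0(\gamma)+2N\big(\psi(J)+o(1)\big).\tag{12}$$

*Step 3: averaging over $H$.* The function $F_0(g)=V^\star_g(X_0)$ does not depend on $H$. Its right derivative is nondecreasing and lies in $[0,16N^2]$ for $g\le1-1/(4N)$. By convexity,

$$Y_0(\gamma)\le\frac\rho2\big(F_0'(\gamma+\rho)-F_0'(\gamma-\rho)\big).$$

The points $\gamma=1-1/H$ are at least $1/(4N^2)$ apart. Any point therefore lies in at most $8\rho N^2+1$ of the intervals $I$. The average of $Y_0(\gamma)$ over $H$ is at most

$$\frac1N\cdot\frac\rho2\,(8\rho N^2+1)\cdot16N^2=6400\,\psi(J)N+O(1).$$

Together with (12), this proves the upper bound.

### 12.2 Lower bound

Put $L=\ell/6$, $\varepsilon=JL/8$ and $\eta=N^{-3}$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ at $x=1/J$ gives

$$\varepsilon\exp(3L)\le1/48.\tag{13}$$

Let $\phi(g)=g^N$, the normalized value of the stream $\mathbf 1\{i\ge N\}$. At horizon $h=xN$ we have $N\,d\phi/dh\to x^{-2}\exp(-1/x)$, and this limit lies in $[0.15,0.37]$ for $x\in[1,2]$. So for discounts $g,g'$ with horizons $h,h'\in[N-a_{\max},2N]$,

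$$\frac{|h-h'|}{7N}\le|\phi(g)-\phi(g')|\le\frac{|h-h'|}{2N}.\tag{14}$$

*Step 1: a waiting system for each integer $n\in[N,2N]$.* In Steps 1 and 2, $\gamma_t$ denotes the discount with horizon $n-a(Z_t)$, and $\phi_t=\phi(\gamma_t)$. Let

$$u_t=\sum_{i=1}^t|\phi_i-\phi_{i-1}|,\qquad m_t=\frac{u_t^2}\varepsilon\,\mathbf 1\{t\le LN,\ u_t\le\varepsilon\}.$$

Set $y_0=1/2$. For $t\ge1$, define

$$\beta_t=\gamma_0^{-t}m_t\,\mathrm{sign}(\phi_{t-1}-\phi_t),\qquad y_t=y_{t-1}-\gamma_0^{-t}m_t(u_t-u_{t-1}).$$

The waiting reward is $w_t=y_t$. For $t\ge1$, the exit stream is

$$e_t(i)=y_t-\eta+\beta_t\big(\mathbf 1\{i\ge N\}-\phi_t\big).$$

Waiting is compulsory at time 0, and the deadline is $T=\lfloor LN\rfloor+1$. Call this system $M_n$. By (13), $|\beta_t|\le\varepsilon\exp(2L)\le1/48$ and $1/2-\varepsilon/48\le y_t\le1/2$. All rewards therefore lie in $[0,1]$.

By construction, $v_{\gamma_t}(e_t)=v_{\gamma_t}(e_{t+1})=y_t-\eta$ for $t\ge1$, while $w_t=y_t$. So (2) is strict, and the agent with schedule $n-a(\cdot)$ waits until the deadline.

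Summation by parts shows that exiting at time $\nu\in[1,T]$ has, at any discount $g$, the normalized value

$$\frac12-\sum_{t=1}^\nu(g/\gamma_0)^tm_t(u_t-u_{t-1})+g^\nu\beta_\nu\big(\phi(g)-\phi_\nu\big)-g^\nu\eta.\tag{15}$$

For $g=\gamma_0$ and $\nu=1$, this is at least $1/2-\eta$. Comparing a right Riemann sum with its integral also gives

$$\sum_{t=1}^\nu m_t(u_t-u_{t-1})\ge\frac{u_\nu^3}{3\varepsilon}\qquad\text{whenever }m_\nu>0.\tag{16}$$

*Step 2: other horizons gain little from $M_n$.* Let $g$ have horizon $H-a(z_0)$ with $H\ne n$. Put $\zeta=|H-n|/N\in[1/N,1]$. We claim that (15) is at most $1/2+64\zeta^2$ for every input history and every $\nu$.

This is clear if $m_\nu=0$. Otherwise $\nu\le LN$, so $(g/\gamma_0)^\nu\le\exp(2L\zeta)$. By (14), $|\phi(g)-\phi_\nu|\le(\zeta+a_{\max}/N)/2$. Let $B$ be the product of these two upper bounds.

If $g\ge\gamma_0$, the weights $(g/\gamma_0)^t$ in (15) are at least 1. If $g<\gamma_0$, they are at least $(g/\gamma_0)^\nu\le1$, which can be factored out. In both cases, (16) shows that (15) exceeds $1/2$ by at most

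$$\max_{0\le u\le\varepsilon}\frac{Bu^2-u^3/3}\varepsilon\le\min\Big\{\frac{4B^3}{3\varepsilon},\ \varepsilon B\Big\}\le\frac2{\sqrt3}B^2.$$

There are three cases.

- If $\zeta<a_{\max}/N$, then $4B^3/(3\varepsilon)=O(N^{-3})\le\zeta^2$.
- If $\zeta\ge a_{\max}/N$ and $L\zeta\le1$, then $B\le\exp(2)\zeta$, so $\frac2{\sqrt3}B^2\le64\zeta^2$.
- If $\zeta\ge a_{\max}/N$ and $L\zeta>1$, then $\varepsilon B\le\varepsilon\exp(2L)L\zeta^2\le\zeta^2$ by (13).

This proves the claim.

*Step 3: eliciting the horizon.* Let $p_n$ be the value of $\phi$ at horizon $n-a(z_0)$. Following the quadratic score of Brier (1950), define the stream $b_n(i)=1-(p_n-\mathbf 1\{i\ge N\})^2$. It satisfies

$$v_g(b_n)=1-\phi(g)(1-\phi(g))-(p_n-\phi(g))^2.$$

Put $\kappa=1/4000$. In its start state, the system $M$ offers one action for each $n$. Action $n$ runs $M_n$ with probability $\kappa$ and the stream $b_n$ otherwise. Its reward at time 0 is the corresponding mixture. The system $M$ does not depend on $H$.

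Consider the agent with schedule $H-a(\cdot)$ at time 0. By (14) and Steps 1 and 2, its normalized value for action $H$ exceeds that for any $n\ne H$ by at least

$$(1-\kappa)\frac{\zeta^2}{49}-\kappa(64\zeta^2+\eta)>0.$$

So it chooses action $H$. If it enters $M_H$, it waits until the deadline.

*Step 4: the loss.* Compare the agent with the policy that chooses $H$ and exits at time 1. Apply (15) with $g=\gamma\ge\gamma_0$, noting that $\beta_T=0$. We obtain

$$\frac{\mathrm{Loss}_H(M)}H\ge\kappa\,\mathbb E\sum_{t=1}^Tm_t(u_t-u_{t-1})-O(1/N).$$

By (9) and (14), $u_{\lfloor LN\rfloor}>JL/8=\varepsilon$ with probability $1-o(1)$. The increments of $u_t$ are $O(1/N)$. On that event, (16) shows that the sum is at least $\varepsilon^2/3-o(1)$. Since $\varepsilon^2=\psi(J)/48^2$ and $H\ge N$,

$$\min_H\mathrm{Loss}_H(M)\ge N\Big(\frac{\kappa\,\psi(J)}{3\cdot48^2}-o(1)\Big).\qquad∎$$

## 13 Proof of Theorem 4

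**Choices at $\mathsf A$ and $\mathsf B$** At horizon $h>1$, the two projects have normalized values

$$v_{\mathsf E}=\frac m{m+h-1},\qquad v_{\mathsf L}=\frac{h-1}{m+h-1}.$$

After a pass, the next decision comes after a geometric time with mean 2. Its expected discount is $\omega=(h-1)/(h+1)$. In the model, the wait after a pass at $\mathsf A$ is shorter, and the wait after a pass at $\mathsf B$ is unchanged. The following therefore hold both in the model and in the true IDMDP.

- Passing at $\mathsf A$ is strictly better if $\omega v_{\mathsf E}>v_{\mathsf L}$, that is, if $h<m-1=H-4$.
- Passing at $\mathsf B$ is strictly better if $\omega v_{\mathsf L}>v_{\mathsf E}$, that is, if $(h-1)^2>m(h+1)$. This holds for all $h\ge H$.
- Passing at both states earns zero and is never optimal.

For every $h\ge H$, the optimal policy thus passes at $\mathsf B$ and exits at $\mathsf A$. At $h=H$, its value from $(\mathsf A,0)$ is

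$$(H-1)v_{\mathsf L}=\frac{(H-1)^2}{2(H-2)}\ge\frac H2.$$

The opposite policy passes at $\mathsf A$ and exits at $\mathsf B$. From either state it loses at most

$$(H-1)(v_{\mathsf L}-\omega v_{\mathsf E})=\frac{2(m+2)^2}{(m+1)(m+4)}\le2.$$

**The choice at $\mathsf C$** The safe action is worth $r_{\mathsf C}+0.7k(g)$. The risky action is worth $0.5k(g)$ in truth and $0.75k(g)$ in the model. So the safe action is truly optimal at every discount. Since $k$ is increasing, the planner chooses the safe action for $h<H-5$ and the risky action for $h>H-5$.

The risky action loses $r_{\mathsf C}+0.2k(\gamma)$. For $H\ge100$ we have $16<k(\gamma)\le20$, so this loss lies in $(3,5]$. It occurs only from $(\mathsf C,0)$, because no transition enters $\mathsf C$.

**The minimizers** We have $f_1(\gamma)=0$. Every minimizer of $f_1$ therefore has zero loss at $(\mathsf B,1)$, so it passes at $\mathsf B$ and exits at $\mathsf A$.

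All horizons in $(1,H-5)$ give the same policy, for which $f_0\le2$. All horizons above $H-5$ give $f_0>3$. At $H-5$, one of these two conclusions holds, depending on the tie at $\mathsf C$. Hence $H-6$ minimizes $f_0$. Every minimizer of $f_0$ has horizon at most $H-5$, so it passes at $\mathsf A$ and exits at $\mathsf B$.

Each of the two policies loses at most 5. The re-planning agent passes at both $(\mathsf A,0)$ and $(\mathsf B,1)$, so it earns zero from $(\mathsf A,0)$.

**The input metric** The distance $d$ is at most the expected total reward discrepancy under any Markovian coupling. Start two copies at $(s,0)$ and $(s,1)$, and give them the same future inputs and transition coins.

For $s\in\{\mathsf 0,\mathsf 1,\mathsf E,\mathsf L,\mathsf K\}$, the rewards always agree. For $s\in\{\mathsf C,\mathsf K'\}$, one copy earns nothing and the other earns at most 21 in expectation.

Now let $s\in\{\mathsf A,\mathsf B\}$. If $\pi$ never exits, all rewards are zero. Otherwise both copies enter the same project, at times $\nu\le\nu'$ with $\mathbb E(\nu'-\nu)=2$. The expected discrepancy before $\nu'$ is at most 2.

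From $\nu'$ on, the copies agree unless the first has already been absorbed. That has probability at most $2/m$, and the second copy then joins it after $m$ steps on average. The total discrepancy is therefore at most 4. Taking the maximum over $s$ gives $d^\pi_{\rm input}(0,1)\le21$. ∎
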